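\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Id}{\mathbb I}
\newcommand{\mK}{\mathbb K}
\newcommand{\mD}{\mathbb D}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{result}{Result}

\title{A sharp limit on exposure-induced receptor loss\\ in the linear--Gaussian model of efficient olfactory coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exposure to an odor can reduce the number of olfactory sensory neurons that respond to it. The linear--Gaussian efficient-coding model of Te\c sileanu, Cocco, Monasson and Balasubramanian attributes this to the background odor environment, which is rarely measured. We ask how large a loss the model can explain when the background is arbitrary. Count each neuron by its squared sensitivity to the odor, relative to its noise. We prove that adding one odor, fluctuating independently of the background, always leaves more than a fraction $(3-\sqrt5)/2\approx0.38$ of this count, whatever the affinities, dose and number of neurons. This constant, the inverse square of the golden ratio, is best possible, and we also find the best constant for $k$ added odors. Both follow from an inequality that ties the loss to the largest gain made by any receptor type. We then prove a converse for a strong, broadly activating odor and a large repertoire with linearly independent affinity profiles and comparable abundances. In that regime, every outcome in which a fixed fraction of the types satisfy the inequality with a fixed margin is exactly optimal for some background. The model can therefore be refuted without measuring the environment, and in that regime a single inequality describes essentially all that one exposure experiment can test.
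\end{abstract}

\section{Introduction}

Efficient coding explains the design of a sensory system by the statistics of its inputs~\cite{Barlow}. This makes it hard to test in olfaction, where little is known about those statistics. The mammalian nose does offer an experimental opportunity. Each olfactory sensory neuron (OSN) expresses one receptor type, the neurons are continually replaced, and the number of each type depends on experience~\cite{Santoro,Cadiou,Ibarra}. One can add an odor to an animal's surroundings and count the neurons. Some of the activated types then become more common, while others become rarer.

Te\c sileanu, Cocco, Monasson and Balasubramanian~\cite{TCMB} showed that both effects arise if abundances maximize information about the odor environment. In their model, the same added odorant can raise the abundance of a receptor in one background and lower it in another. They concluded that a quantitative test needs better measurements of the background. Their finding raises a further question. If an unmeasured background can reverse the sign of the response, can it produce any response at all? In particular, can exposure to an odor make it efficient to discard nearly all the neurons that detect it?

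Here we show that it cannot. Within the model of~\cite{TCMB}, (a) the neurons that respond to an added odor, weighted by their squared sensitivity, always keep more than $38\%$ of their number; (b) this limit is approached when the added odor masks a strong background odor; and (c) for strong, broad odors and large repertoires, under the conditions of Result~\ref{res:converse}, the inequality behind (a) is essentially the only restriction on the outcome.

Other applications of information maximization to olfaction derive affinities~\cite{Zwicker} or spatial arrangements~\cite{Zonal} of receptors from assumed odor statistics, and there is a general statistical framework for testing optimality once the objective is specified~\cite{Mlynarski}. We look instead for statements that hold for all odor statistics, and we know of no earlier bound of this kind on receptor loss. The approach is that of revealed preference in economics~\cite{Samuelson,Afriat}, and our converse is similar in spirit to Debreu's theorem on aggregate demand~\cite{Debreu}. Mathematically, the model is a Bayesian D-optimal design problem~\cite{Chaloner}, whose optimality conditions go back to Kiefer and Wolfowitz~\cite{KW}. One step in our proof controls an extreme eigenvalue through the traces of a matrix and its inverse, an idea used by Harman and Pronzato~\cite{HP} to exclude points from a D-optimal design.

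\section{Olfactory response model}

We use the model of~\cite{TCMB}. There are $M$ receptor types, with $K_a$ neurons of type $a$. Odorant concentrations $c_i$ are Gaussian with covariance matrix $\Gamma$. The pooled response of type $a$ is
\begin{equation}
r_a=K_a\sum_i S_{ai}c_i+\eta_a\sqrt{K_a}\,,
\end{equation}
where $S$ is the sensing matrix and the $\eta_a$ are independent Gaussian noises with variances $\sigma_a^2>0$.

\subsection{Information maximization}

Let $\mK$ and $\Sigma$ be the diagonal matrices with entries $K_a$ and $\sigma_a^2$. The mutual information between responses and concentrations is
\begin{equation}
\label{eq:info}
I(K;Q)=\tfrac12\log\det(\Id+\mK Q)\,,\qquad Q=\Sigma^{-1/2}S\,\Gamma S^T\Sigma^{-1/2}\,.
\end{equation}
Our $Q$ is the matrix called $\tilde Q$ in~\cite{TCMB}. As in that paper, abundances are real numbers. We call $K$ \emph{optimal for $Q$} if it maximizes eq.~\eqref{eq:info} subject to $K_a\ge0$ and $\sum_aK_a=K_\text{tot}$. Multiplying all abundances by a constant and dividing $Q$ by the same constant leaves the information unchanged.

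\subsection{Exposure experiments}

An \emph{odor} is a single odorant or a blend with fixed proportions, described by a concentration vector $z$. Suppose it is added to the environment with an intensity that fluctuates independently of the background, with variance $t>0$. We call $t$ the \emph{dose}. Then $\Gamma$ becomes $\Gamma+tzz^T$, and $Q$ becomes $Q+E$, where
\begin{equation}
E=t\,ss^T\,,\qquad s=\Sigma^{-1/2}Sz\,.
\end{equation}
The number $s_a$ is the response of one neuron of type $a$ to the odor, in units of its noise. Adding $k$ odors gives a positive semidefinite matrix $E$ of rank at most $k$.

Let $K$ be the abundances in control animals and $K'$ those in exposed animals, with the same total. We define the \emph{footprint} of the exposure in the two groups by
\begin{equation}
F=\sum_aK_aE_{aa}\,,\qquad F'=\sum_aK'_aE_{aa}\,.
\end{equation}
For one odor, $F=t\sum_aK_as_a^2$ is the squared signal-to-noise ratio with which the whole epithelium would detect the odor in clean air. The ratio $F'/F$ can be computed without knowing the dose. If all activated types have the same $|s_a|$, it is simply the fold change in the number of activated neurons.

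We measure the loss of footprint, and the gain of each type with $K_a'>0$, by
\begin{equation}
\label{eq:lossgain}
\ell=\begin{cases}\dfrac{(F-F')^2}{FF'}&\text{if }F'<F\,,\\[1ex]0&\text{otherwise,}\end{cases}
\qquad\qquad g_a=\frac{K'_a-K_a}{K'_a}\,.
\end{equation}
Let $g$ be the largest of $0$ and the $g_a$, so that $0\le g\le1$. None of these quantities involves the background.

\section{Exposure can remove only a bounded share of an odor's footprint}

Our first result limits the loss in terms of the largest gain (proof in Appendix~\ref{app:bound}).

\begin{result}
\label{res:bound}
Let $Q$ and $E$ be positive semidefinite, with $E$ of rank at most $k$. Let $K$ be optimal for $Q$ and $K'$ optimal for $Q+E$, with the same total. If $F'<F$, then $F'>0$ and
\begin{equation}
\label{eq:main}
\ell<k\,g\,.
\end{equation}
In particular, whenever $F>0$,
\begin{equation}
\label{eq:pk}
\frac{F'}{F}>p_k=\frac{k+2-\sqrt{k^2+4k}}{2}\,.
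\end{equation}
\end{result}

For one odor, $p_1=(3-\sqrt5)/2$. Equation~\eqref{eq:main} gives a stronger limit when no receptor type expands much:
\begin{center}
\begin{tabular}{l|cccc}
Largest fold increase $K_a'/K_a$ & $1.1$ & $1.5$ & $2$ & unrestricted\\\hline
$F'/F$ must exceed & $0.74$ & $0.56$ & $1/2$ & $0.38$
\end{tabular}
\end{center}
Thus the footprint of an odor can be halved only if some receptor type more than doubles.

Some consequences need no numerical affinities. If an odor activates a single expressed type, that type keeps more than $38\%$ of its neurons. If it activates several, at least one of them does. The bound also applies between any two doses of the same odor, since the lower dose can be counted as part of the background. Losses from successive increases in dose therefore cannot compound beyond the same limit.

The proof weighs a cost against an incentive. A background can make the added odor's neurons expendable by containing a similar odor. Removing those neurons then reduces the precision with which that background odor is estimated. A reduction by a factor $\nu$ creates a restoring gradient of at least $\nu+1/\nu-2$ in the quantity $2I$, measured along the change $K'-K$. Because information is logarithmic, one added odor supplies an opposing gradient of less than $1$, however strong it is. The golden ratio comes from the equation $\nu+1/\nu-2=1$.

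The fixed total plays little part in this argument. Result~\ref{res:bound} remains true if abundances maximize information minus any convex cost, or over any convex set of non-negative vectors, provided the cost or set is the same in both groups. This covers a fixed price per neuron, unequal prices for different types, and separate budgets for zones of the epithelium.

\section{Masking drives the loss to its limit}

The constants in eq.~\eqref{eq:pk} cannot be improved (proof in Appendix~\ref{app:masking}).

\begin{result}
\label{res:sharp}
For every $k\ge1$ there are exposure experiments with $k$ added odorants in which $F'/F$ is arbitrarily close to $p_k$. They can be chosen with non-negative affinities, statistically independent odorants and unique optima. For $k=1$, the added odorant activates a single receptor type.
\end{result}

In the example with $k=1$, the background contains one strong odorant. One receptor type is very sensitive to it. Many other types respond to it much more weakly, and each of these also detects a faint odorant of its own. In control animals nearly all neurons express the sensitive receptor. We now add a still stronger odorant that binds only this receptor. Its response no longer reveals the background odorant, which must be read from the other types instead. In the limit, the share $p$ of neurons left to the activated receptor maximizes
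\begin{equation}
\log p+\log(1-p)+(1-p)\,.
\end{equation}
The three terms come from the added odorant, the masked odorant and the faint odorants. The maximum is at $(1-p)^2=p$, that is, at $p=p_1$.

The existence of a limit distinguishes information maximization from error minimization. Take unit noise and
\[
S=\begin{pmatrix}1&1\\ \beta&0\end{pmatrix}\,,\qquad 0<\beta<1\,,
\]
and suppose that abundances minimize the total mean squared error in the estimated concentrations. When only the first odorant is present, all neurons are of type 1. When both are present, with variances tending to infinity, the error tends to $1/K_1'+2/(\beta^2K_2')$. This is smallest at $K_1'/K_2'=\beta/\sqrt2$. Under that objective, exposure can remove almost all the activated neurons.

\section{For strong, broad odors and large repertoires, little else is forbidden}

We now fix one odor and ask which outcomes some background can explain. Assume that $S$ has linearly independent rows, which requires at least as many odorants as receptor types. Then every positive definite $Q$ arises from a positive definite $\Gamma$. Call a pair $(K,K')$ of positive abundance vectors with equal totals \emph{realizable at dose $t$} if there is a positive definite background in which $K$ is the unique optimum before exposure and $K'$ is the unique optimum afterwards.

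If the dose is unknown, no outcome that enlarges the footprint is excluded (proof in Appendix~\ref{app:increase}).

\begin{result}
\label{res:increase}
Let $S$ have linearly independent rows. Every pair of positive abundance vectors with equal totals and $\sum_aK'_as_a^2>\sum_aK_as_a^2$ is realizable at some dose.
\end{result}

Subject to this one condition, individual activated types can rise, fall or stay constant in any pattern. Observing such a mixture of effects is therefore not by itself a test of the model.

The next result includes losses of footprint and allows the dose to be known (proof in Appendix~\ref{app:converse}).

\begin{result}
\label{res:converse}
For every $\epsilon\in(0,1)$ there is a number $M_0$ with the following property. Let $S$ have linearly independent rows, let $K$ and $K'$ be positive with equal totals, and let an odor and a dose $t$ be given. Suppose that:
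\begin{enumerate}
\item[(i)] the repertoire is large and the odor is strong: $M\ge M_0$ and $F'\ge M_0$;
\item[(ii)] the odor is broad: $\sum_as_a^2\ge\epsilon M\max_as_a^2$;
\item[(iii)] each of the $2M$ abundances is at least $\epsilon$ times the largest;
\item[(iv)] at least $\epsilon M$ receptor types satisfy $g_a\ge\ell+\epsilon$.
\end{enumerate}
Then $(K,K')$ is realizable at dose $t$.
\end{result}

Results~\ref{res:bound} and~\ref{res:converse} nearly meet. For an outcome with $K'\ne K$, it is necessary that one type have $g_a>\ell$. Under conditions (i)--(iii), it is sufficient that a small fixed fraction of types do so with a small fixed margin. It does not matter which types these are, or how the remaining changes are arranged. It also follows that the limit $p_1$ can be approached when the activated neurons form only a small part of the epithelium, provided that some rare types expand by a large factor.

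Neither half of condition (i) can be removed. For weak odors, the proof of Result~\ref{res:bound} gives the further restriction $F\le(2+\sqrt{F'})F'$. For small repertoires, consider $M=2$ and write $A=Q^{-1}$. When both types are expressed, optimality means $K_1-K_2=A_{22}-A_{11}$. An odor with $s=(1,0)$ changes this difference by a positive multiple of $A_{11}^2-A_{12}^2$. If $K_1\le K_2$, then $A_{12}^2<A_{11}A_{22}\le A_{11}^2$, so the activated type must increase.

\section{Discussion}

In the model of~\cite{TCMB}, the background can decide whether an activated receptor becomes more or less abundant. We have shown that it cannot make the combined loss arbitrarily large, and we have found the exact limit.

Equation~\eqref{eq:main} can be tested with abundances from two groups of animals and the sensitivities of the receptors to a single odor. It needs no odor statistics and no affinities for background odorants. A cruder test needs only the complete list of activated types, which can be sought by profiling activated neurons~\cite{Jiang}: the model is contradicted if every one of them falls to $38\%$ or less of its control abundance. The depletion of one activated type, as reported for MOR23 neurons after exposure to lyral~\cite{Cadiou}, does not settle the matter, since other activated types may compensate. We have not carried out a test on data.

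A violation would show that one of the assumptions fails. These are linear responses, Gaussian statistics, adaptation that has reached its optimum, unchanged single-neuron sensitivity and noise, and an exposure that leaves the background as it was.

The converse has limits of its own. The backgrounds that we construct are tailored to the data, and need not resemble natural ones. Knowledge of natural environments could thus restrict the outcomes further. We have not estimated $M_0$, so we do not claim that Result~\ref{res:converse} applies numerically to any particular species. Nor have we characterized all the possible outcomes for narrow odors, weak doses or small repertoires. Result~\ref{res:bound} holds in each of these cases, and they are natural places to look for further predictions that are independent of the environment.

\appendix
\numberwithin{equation}{section}

\section{Mathematical derivations}

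Throughout, $D=K'-K$, and $\mD$ is the corresponding diagonal matrix. For a vector $x$, we write $x^2$ for its entrywise square. For a matrix $A$, $\diag A$ is the vector of diagonal entries. The all-ones vector is $\one$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

\subsection{The information gradient and its change under exposure}

Define the symmetric matrix
\begin{equation}
G(K;Q)=(\Id+Q\mK)^{-1}Q\,.
\end{equation}
If $Q=VV^T$, it equals $V(\Id+V^T\mK V)^{-1}V^T$. If $Q$ is invertible, it equals $(Q^{-1}+\mK)^{-1}$. Differentiating eq.~\eqref{eq:info} gives
\begin{equation}
2\frac{\partial I}{\partial K_a}=G_{aa}\,,\qquad 2\frac{\partial^2I}{\partial K_a\partial K_b}=-G_{ab}^2\,.
\end{equation}
By the Schur product theorem, $I$ is concave in $K$, and strictly so when $Q$ is positive definite. In that case a positive vector $K$ is the unique optimum for its total if and only if $\diag G(K;Q)$ is a constant vector.

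For any matrix $U$ with $M$ rows, write $G=G(K;Q)$ and put
\[
W=(\Id+Q\mK)^{-1}U=U-G\mK U\,,\qquad \Phi=U^T\mK W\,.
\]
Then
\begin{equation}
\label{eq:update}
G(K;Q+UU^T)=G+W(\Id+\Phi)^{-1}W^T\,.
\end{equation}
To check this, multiply the right side on the left by $\Id+Q\mK+UU^T\mK$. The first term gives $Q+UU^T\mK G$ and the second gives $UW^T$, and these add up to $Q+UU^T$. The multiplier has determinant $\det(\Id+Q\mK)\det(\Id+\Phi)$. The identity therefore holds even when $K$ has negative entries, as long as these two determinants are nonzero.

\subsection{Deriving the bound on the loss}
\label{app:bound}

We prove Result~\ref{res:bound}. Write $Q=VV^T$ and $E=UU^T$, where $U$ has $k$ columns, and set
\[
G_0=G(K;Q)\,,\qquad G_1=G(K';Q)\,,\qquad G'=G(K';Q+E)\,.
\]

\paragraph{Optimality.}
Moving from $K$ towards $K'$ cannot increase $I(\cdot\,;Q)$, and moving from $K'$ towards $K$ cannot increase $I(\cdot\,;Q+E)$. Hence $\Tr\mD G_0\le0\le\Tr\mD G'$. If the objective is instead $2I-\mathcal C$, with a convex cost $\mathcal C$ that may be infinite outside a convex set, the same argument gives $\Tr\mD G_0\le\mathcal C(K')-\mathcal C(K)\le\Tr\mD G'$. In either case,
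\begin{equation}
\label{eq:revealed}
\Tr\mD(G_0-G_1)\le\Tr\mD(G'-G_1)\,.
\end{equation}
This is our only use of optimality.

\paragraph{The restoring gradient.}
Let $X=\Id+V^T\mK V$ and $X'=\Id+V^T\mK'V$. Let $\nu_i>0$ be the eigenvalues of $X'^{-1}X$, and put
\[
\nu=\max\{1,\max_i\nu_i\}\,,\qquad b=\nu+1/\nu-2\,.
\]
Then $X\preceq\nu X'$, and
\begin{equation}
\label{eq:cost}
\Tr\mD(G_0-G_1)=\Tr(X'-X)(X^{-1}-X'^{-1})=\sum_i\bigl(\nu_i+1/\nu_i-2\bigr)\ge b\,.
\end{equation}

\paragraph{Splitting the added odors.}
Put $Z=X'^{-1}V^T\mK'U$, $Y=VZ$ and $W=U-Y$. Since $Y=G_1\mK'U$, eq.~\eqref{eq:update} gives
\[
G'-G_1=W(\Id+\Phi)^{-1}W^T\,,\qquad\Phi=U^T\mK'W\,.
\]
We have $V^T\mK'W=X'Z-(X'-\Id)Z=Z$, and therefore
\begin{equation}
\label{eq:Phi}
\Phi=W^T\mK'W+Z^TZ\succeq W^T\mK'W\succeq0\,.
\end{equation}
Define $\phi=\Tr\Phi$ and $\psi=\Tr U^T\mK'Y=\Tr Z^TX'Z$. Both are non-negative, and $\phi+\psi=\Tr U^T\mK'U=F'$.

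By the definition of $g$, the diagonal matrix $\hat\mK=\mK-(1-g)\mK'$ has non-negative entries. Thus $\|A\|^2=\Tr A^T\hat\mK A$ defines a seminorm on $M\times k$ matrices. For the part $Y$ we get
\begin{equation}
\label{eq:Ybound}
\|Y\|^2=\Tr Z^T\bigl[X-(1-g)X'-g\Id\bigr]Z\le(\nu-1+g)\,\psi\,.
\end{equation}
For the part $W$, note that $\mD=g\mK'-\hat\mK$ and that all $k$ eigenvalues of $\Phi$ lie in $[0,\phi]$. Equations~\eqref{eq:revealed}--\eqref{eq:Phi} then give
\begin{equation}
b\le g\Tr(\Id+\Phi)^{-1}\Phi-\Tr(\Id+\Phi)^{-1}W^T\hat\mK W\le\frac{kg\,\phi-\|W\|^2}{1+\phi}\,.
\end{equation}
It follows that
\begin{equation}
\label{eq:Wbound}
b\le kg\,\frac{\phi}{1+\phi}\,,\qquad\|W\|^2\le(kg-b)\,\phi\,.
\end{equation}

\paragraph{Combining the two parts.}
By the triangle and Cauchy--Schwarz inequalities,
\[
F-(1-g)F'=\|U\|^2\le\Bigl(\sqrt{(\nu-1+g)\psi}+\sqrt{(kg-b)\phi}\Bigr)^2\le(\nu-1+g+kg-b)\,F'\,.
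\]
Since $\nu-b=2-1/\nu$, this is
\begin{equation}
\label{eq:ratio}
F\le\bigl(kg+2-1/\nu\bigr)F'\,.
\end{equation}
Suppose that $F'<F$. Then eq.~\eqref{eq:ratio} forces $F'>0$. It also forces $g>0$, because $g=0$ would give $b=0$, hence $\nu=1$ and $F\le F'$. Let $\alpha>1$ solve $\alpha+1/\alpha-2=kg$. Equation~\eqref{eq:Wbound} gives $b<kg$, so $\nu<\alpha$. By eq.~\eqref{eq:ratio},
\[
1<F/F'<kg+2-1/\alpha=\alpha\,.
\]
The function $x+1/x-2$ is increasing for $x\ge1$ and equals $\ell$ at $x=F/F'$. Hence $\ell<kg$. Equation~\eqref{eq:pk} follows because $g\le1$ and $p_k$ is the smaller root of $p+1/p-2=k$. \qed

\medskip
For $k=1$ we also have $(1-1/\nu)^2\le b\le\phi\le F'$. Equation~\eqref{eq:ratio} then gives the weak-odor bound $F\le(2+\sqrt{F'})F'$ quoted in the main text.

\subsection{The masking example}
\label{app:masking}

We prove Result~\ref{res:sharp}. By rescaling, take $K_\text{tot}=1$. There is one distinguished receptor type, numbered $0$, and there are $k$ groups of $n$ further types. Let $e_0$ be the indicator vector of type $0$ and $\one_j$ that of group $j$. For large $q$, put
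\begin{equation}
Q=\Id+vv^T\,,\qquad v=q^2e_0+q\one_1\,,\qquad E=q^6e_0e_0^T+q^2\sum_{j=2}^k\one_j\one_j^T\,.
\end{equation}
These matrices come from independent odorants with non-negative affinities. Both optima are unique, because $Q$ is positive definite.

Let $x_0=K_0/(1+K_0)$, and let $x_j$ be the sum of $K_a/(1+K_a)$ over group $j$. The matrix determinant lemma gives
\begin{align*}
\det(\Id+\mK Q)&=(1+q^4x_0+q^2x_1)\prod_a(1+K_a)\,,\\
\det(\Id+\mK(Q+E))&=\bigl[(1+q^2x_1)(1+q^6x_0)+q^4x_0\bigr]\prod_{j=2}^k(1+q^2x_j)\prod_a(1+K_a)\,.
\end{align*}
Divide these by $q^4$ and $q^{2k+6}$, respectively. As $q\to\infty$, they converge uniformly on the simplex of abundances to
\[
f_0(K)=K_0\prod_{a\ne0}(1+K_a)\qquad\text{and}\qquad f_1(K)=f_0(K)\prod_{j=1}^kx_j\,.
\]
Limit points of the two optima therefore maximize $f_0$ and $f_1$.

We have $f_0(K)\le K_0\exp(1-K_0)\le1$, and $f_0(K)=1$ exactly when $K_0=1$. So the control abundance of type $0$ tends to $1$.

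For fixed $K_0=p\in(0,1)$, the function $\log f_1$ is concave. It is invariant under permutations within groups and permutations of the groups. It is therefore maximized when all the other abundances equal $(1-p)/(kn)$, where
\[
f_1=p\Bigl(1+\frac{1-p}{kn}\Bigr)^{kn-k}\Bigl(\frac{1-p}{k}\Bigr)^k\,.
\]
As $n\to\infty$, this converges uniformly in $p$ to $k^{-k}p(1-p)^k\exp(1-p)$. The limit has a unique maximizer in $[0,1]$, which solves $(1-p)^2=kp$ and so equals $p_k$. Finally, $F=q^6K_0+O(q^2)$ and $F'=q^6K_0'+O(q^2)$. Taking $n$ large and then $q$ large brings $F'/F$ arbitrarily close to $p_k$. \qed

\section{Constructing backgrounds for a given outcome}

It is enough to construct a positive definite $Q$ for which $\diag G(K;Q)$ and $\diag G(K';Q+tss^T)$ are both constant vectors. Indeed, let $L=\Sigma^{-1/2}S$ and $L^+=L^T(LL^T)^{-1}$. Then $\Gamma=L^+Q(L^+)^T+\Id-L^+L$ is positive definite and satisfies $L\Gamma L^T=Q$.

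\subsection{Outcomes that enlarge the footprint}
\label{app:increase}

We prove Result~\ref{res:increase}. Put $y=s^2$, so that $D\cdot y>0$ and $D\cdot\one=0$. The matrix
\[
J_0=\frac{yy^T}{D\cdot y}+\Id-\frac{DD^T}{D\cdot D}
\]
is positive definite and satisfies $J_0D=y$. For symmetric $J$ near $J_0$ and small real $\beta$, define
\[
C_{ab}=\exp\Bigl[-\frac\beta4(J_{aa}+J_{bb}-2J_{ab})\Bigr]\,,\qquad Q=\beta^2(\Id-\beta^2C\mK)^{-1}C\,,\qquad t=\beta^5\,.
\]
For $\beta>0$, the entrywise exponential of $\beta J/2$ is positive definite by the Schur product theorem. Hence so is $C$, and so is $Q$ when $\beta$ is small. Moreover, $G(K;Q)=\beta^2C$ has constant diagonal.

We have $G(K';Q)=\beta^2(\Id+\beta^2C\mD)^{-1}C$, so eq.~\eqref{eq:update} gives
\[
G(K';Q+tss^T)=\beta^2C-\beta^4C\mD C+\beta^5ss^T+O(\beta^6)\,.
\]
Work modulo constant vectors. Since $D\cdot\one=0$, we have $\diag(C\mD C)=\beta JD+O(\beta^2)$, and thus
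\[
\beta^{-5}\diag G(K';Q+tss^T)=y-JD+O(\beta)\,.
\]
This function of $(\beta,J)$ extends analytically to $\beta=0$ and vanishes at $(0,J_0)$. Its derivative with respect to $J$ is surjective there, because $D\ne0$. The implicit function theorem gives a zero with $J$ near $J_0$ for every small $\beta>0$. \qed

\subsection{General outcomes in a large repertoire}
\label{app:converse}

We prove Result~\ref{res:converse}. We first choose one background odor that makes eq.~\eqref{eq:revealed} hold with room to spare. We then add many faint odors, which use up the slack and equalize the gradient across receptor types.

By rescaling, we may assume that $\epsilon\le K_a,K_a'\le1$ and $\max_a|s_a|=1$, without changing $F$ or $F'$. Write
\[
\langle x,y\rangle=\sum_aK_a'x_ay_a\,,\qquad f=K\cdot s^2=F/t\,,\qquad f'=\langle s,s\rangle=F'/t\,.
\]
Both $f$ and $f'$ lie in $[\epsilon^2M,M]$. All constants below, including those in $O(\cdot)$, depend only on $\epsilon$, and $M_0$ is taken large in terms of them.

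\paragraph{Step 1: one background odor.}
For a splitting $s=w+m$, define
\[
\gamma=\langle w,m\rangle\,,\qquad\phi=\langle s,w\rangle\,,\qquad\psi=\langle s,m\rangle\,,\qquad\psi_0=\gamma+K\cdot m^2\,.
\]
Then $\phi=\gamma+\langle w,w\rangle$, $\psi=\gamma+\langle m,m\rangle$ and $\psi-\psi_0=D\cdot m^2$. We claim that there is a splitting with entries $O(1)$ such that, for a constant $c>0$,
\begin{equation}
\label{eq:core}
\gamma\ge cM\,,\qquad\frac{D\cdot w^2}{\phi}-\frac{(\psi-\psi_0)^2}{\psi\psi_0}\ge\frac{\epsilon^2}4\,.
\end{equation}

Suppose first that $(f-f')^2/(ff')\le\ell+\epsilon/2$. Let $\chi_a=\pm1$ on the types in condition (iv), and $\chi_a=0$ elsewhere. Choosing each sign in turn to oppose the running sum, we can ensure that $|\langle s,\chi\rangle|\le1$. Put $\Omega=\langle\chi,\chi\rangle$. Then $\epsilon^2M\le\Omega\le M$, and condition (iv) gives $D\cdot\chi^2\ge(\ell+\epsilon)\Omega$ and $\ell+\epsilon<1$. For small $\beta>0$, take
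\[
w=\beta\chi+\beta^2\Bigl(1+\frac\epsilon8\Bigr)\frac{\Omega}{f'}\,s\,.
\]
For $M\ge\beta^{-2}$, with implied constants independent of $\beta$,
\begin{align*}
\phi&=\beta^2(1+\epsilon/8)\Omega+O(\beta^3M)\,,&\gamma&=\beta^2\epsilon\Omega/8+O(\beta^3M)\,,\\
D\cdot w^2&=\beta^2D\cdot\chi^2+O(\beta^3M)\,,&(\psi,\psi_0)&=(f',f)+O(\beta M)\,.
\end{align*}
The difference in eq.~\eqref{eq:core} is therefore at least $(\ell+7\epsilon/8)-(\ell+\epsilon/2)-O(\beta)$. Fixing $\beta$ small in terms of $\epsilon$ proves the claim in this case.

In the remaining case we must have $f'>f$, $\ell=0$ and $(f'-f)^2>\epsilon ff'/2$. Put $x=1-f/f'$. Since $f\ge\epsilon f'$, we get $\epsilon/2\le x\le1-\epsilon$. Take $w=m=s/2$. Then $\gamma=f'/4$, and the difference in eq.~\eqref{eq:core} equals
\[
\frac x2-\frac{x^2}{2(2-x)}=\frac{x(1-x)}{2-x}\ge\frac{\epsilon^2}4\,.
\]
This proves the claim. It follows that $\phi$, $\psi$ and $\psi_0$ are all at least $cM$, and all $O(M)$.

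Now let $\tau=t/(1+t\phi)$, which is $O(1/M)$ whatever the dose. Define two vectors with entries $O(1/M)$,
\begin{equation}
\label{eq:centre}
h^0=-\tau w^2-\frac{m^2}{\psi}\,,\qquad\zeta^0=\tau w^2+\frac{m^2}{\psi}-\frac{m^2}{\psi_0}+\frac{C_1}M\one\,,
\end{equation}
where the constant $C_1$ is chosen so that every $\zeta^0_a\ge2/M$. We have $D\cdot w^2\le\langle w,w\rangle\le\phi$ and $t\phi\ge cF'\ge cM_0$. Equation~\eqref{eq:core} then gives
\begin{equation}
\delta:=D\cdot\zeta^0=\tau\,D\cdot w^2-\frac{(\psi-\psi_0)^2}{\psi\psi_0}\ge\frac{\epsilon^2}4-\frac1{t\phi}\ge\frac{\epsilon^2}8\,.
\end{equation}

\paragraph{Step 2: many faint odors.}
Sort the types by the value of $D_a\zeta_a^0$, and deal them cyclically into $n=\lceil M^{3/4}\rceil$ blocks. Each block has at most $M/n+1$ members. The sums of $D_a\zeta^0_a$ over any two blocks differ by $O(1/M)$, since their terms interlace. Each sum is therefore $\delta/n+O(1/M)$.

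Let $\mathcal B$ be the cube of pairs $(h,\zeta)$ whose $2M$ entries differ from those of $(h^0,\zeta^0)$ by at most $\epsilon^2/(32M)$. All estimates from here on are uniform on $\mathcal B$. On this cube every $\zeta_a$ is positive, and every block $j$ satisfies
\[
\delta_j:=\sum_{a\in\text{block }j}D_a\zeta_a\ge\frac{\delta}{2n}\,.
\]
Define a block-diagonal matrix by $H^0_{ab}=\sqrt{\zeta_a\zeta_b/\delta_j}$ for $a,b$ in block $j$. It is positive semidefinite, its entries are $O(M^{-5/8})$, and $\diag(H^0\mD H^0)=\zeta$ exactly.

Obtain $H$ from $H^0$ by replacing the diagonal entries with $\mu+h_a$. Here $\mu=C_2M^{-5/8}$, with a constant $C_2$ large enough that every diagonal entry strictly increases. Then $H$ is positive definite. Writing $\|\cdot\|_\infty$ for the largest absolute row sum, we have
\[
\|H\|_\infty=O(M^{-3/8})\,,\qquad\diag(H\mD H)=\zeta+O(M^{-5/4})\,.
\]
Error terms for vectors are meant entrywise.

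Next put $\Pi=\Id-ss^T\mK'/f'$ and $B=\Pi H\Pi^T$. The kernel of $\Pi^T$ is spanned by $\mK's$. The vector $u=H\mK's$ has entries $O(M^{-3/8})$, so the matrix
\[
B-H=-\frac{su^T+us^T}{f'}+\frac{\langle s,u\rangle}{f'^2}\,ss^T
\]
has entries $O(M^{-11/8})$. Consequently,
\begin{equation}
\label{eq:B}
\|B\|_\infty=O(M^{-3/8})\,,\quad\diag B=\mu\one+h+O(M^{-11/8})\,,\quad\diag(B\mD B)=\zeta+O(M^{-5/4})\,.
\end{equation}

\paragraph{Step 3: the background and its gradients.}
Define
\[
G_1=B+\frac{mm^T}{\psi}\,.
\]
The kernel of the positive semidefinite matrix $B$ is spanned by $\mK's$, and $m^T\mK's=\psi>0$. Hence $G_1$ is positive definite and $G_1\mK's=m$. The largest eigenvalue of $\mK'^{1/2}G_1\mK'^{1/2}$ is at most
\[
\frac{\langle m,m\rangle}\psi+\|B\|_\infty=1-\frac\gamma\psi+O(M^{-3/8})<1\,.
\]
Therefore $Q=(G_1^{-1}-\mK')^{-1}$ is positive definite, and $G(K';Q)=G_1$.

Since $s-G_1\mK's=w$, eq.~\eqref{eq:update} shows that $G'=G(K';Q+tss^T)$ equals $G_1+\tau ww^T$. By eqs.~\eqref{eq:centre} and~\eqref{eq:B},
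\begin{equation}
\label{eq:after}
\diag G'=\mu\one+(h-h^0)+O(M^{-11/8})\,.
\end{equation}

Before exposure, we have $G_0=G(K;Q)=(\Id-G_1\mD)^{-1}G_1=G(-D;G_1)$. Put $\tilde m=(\Id-B\mD)^{-1}m$. By eq.~\eqref{eq:B} and the Neumann series,
\[
\tilde m=m+O(M^{-3/8})\,,\qquad\psi-m^T\mD\tilde m=\psi_0+O(M^{5/8})>0\,.
\]
We may thus apply eq.~\eqref{eq:update} with $-D$, $B$ and $m/\sqrt\psi$ in place of $K$, $Q$ and $U$:
\[
G_0=(\Id-B\mD)^{-1}B+\frac{\tilde m\tilde m^T}{\psi-m^T\mD\tilde m}\,.
\]
The first term differs from $B+B\mD B$ by $O(M^{-9/8})$ in the norm $\|\cdot\|_\infty$. The diagonal of the second is $m^2/\psi_0+O(M^{-11/8})$. Since $h^0+\zeta^0+m^2/\psi_0=(C_1/M)\one$, we obtain
\begin{equation}
\label{eq:before}
\diag G_0=\Bigl(\mu+\frac{C_1}M\Bigr)\one+(h-h^0)+(\zeta-\zeta^0)+O(M^{-9/8})\,.
\end{equation}

\paragraph{Step 4: removing the error terms.}
Consider the continuous map on $\mathcal B$ given by
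\[
\Psi(h,\zeta)=\Bigl(\diag G'-\mu\one\,,\ \ \diag G_0-\diag G'-\frac{C_1}M\one\Bigr)\,.
\]
Equations~\eqref{eq:after} and~\eqref{eq:before} give
\[
(h,\zeta)-\Psi(h,\zeta)=(h^0,\zeta^0)+O(M^{-9/8})\,.
\]
For large $M$ the error is smaller than the half-width $\epsilon^2/(32M)$ of the cube, so the left side maps $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Psi=0$. For the corresponding $Q$, both $\diag G_0$ and $\diag G'$ are exactly constant. Thus $K$ is the unique optimum before exposure and $K'$ is the unique optimum after exposure at dose $t$. \qed

\end{document}
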